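# Quadratic Plants for Which No Data Rate Recovers the Unquantized Tolerance to Cumulative DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of quantized local stabilization under Denial-of-Service (DoS) attacks in the setting of Kato, Cetinkaya, and Ishii. Sampling is periodic, a lost packet sets the input to zero, and attack frequency and duration are bounded only cumulatively from the initial time. For every $\epsilon\in(0,1/2)$, we construct a multi-input quadratic plant with stabilizable linearization. It can be locally stabilized from exact measurements when a fraction $1-\epsilon$ of the packets may be jammed, but by no deterministic quantized controller when a fraction $\epsilon$ may be jammed. The region of attraction then has measure zero at every data rate, even with countably infinite alphabets. A finite rate does tolerate the fraction $1-\epsilon$ if the plant is replaced by its linearization, or if the attack bounds hold on all time intervals.

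In the other direction, a finite rate suffices for every $C^1$ plant with stabilizable sampled linearization when $\rho_D+\nu\rho_FT<1$. Here $\rho_D$ and $\rho_F$ bound the average duration and frequency, $T$ is the sampling period, and $\nu$ is the controllability index of the nondecaying modes. For each $\nu\ge2$, smooth variants of the example lose quantized stabilizability arbitrarily close to this bound.

## I. Introduction

A feedback loop closed over a network receives finitely many bits per packet, and an attacker may stop the packets from arriving. A basic question is whether a sufficiently fine quantizer withstands the same Denial-of-Service (DoS) attacks as exact measurements do.

De Persis and Tesi [2] describe DoS attacks by bounds on frequency and duration over every time interval. We call such attacks *uniform*. A larger class results when the bounds are imposed only on the intervals $[0,t]$, as in [1] and [3]. We call these attacks *cumulative*. A cumulative attacker can save its resources and spend them later, which is known to be harmful under persistent disturbances [4].

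Existing results suggest that fine quantization costs nothing. Without attacks, smooth state feedback stabilizability implies stabilizability by encoded feedback [5], and the rate needed for local stabilization is determined by the linearization [6]. Under uniform attacks, with an actuator that keeps working during outages, enough bits recover the full unquantized tolerance. This was shown for linear plants in [7] and for nonlinear plants in [8].

Kato, Cetinkaya, and Ishii [1] combine a nonlinear plant, quantization, and cumulative attacks, with zero input during outages. They give a sufficient condition for local stability of a linearization-based scheme. They also observe that this condition tends to its unquantized counterpart as the data rate grows. One may therefore hope to improve their result until it covers every attack level tolerated with exact measurements, or at least every level tolerated by the linearized plant.

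We show that both improvements are impossible in general. Our results concern deterministic controllers in the architecture of [1].

1. For a linear gain with nonsingular closed-loop matrix, the quantizer of [1] with enough levels inherits the tolerance of the unquantized loop, provided that loop converges uniformly in the initial state (Theorem 1).
2. Every $C^1$ plant with stabilizable sampled linearization can be locally stabilized at a finite rate if $\rho_D+\nu\rho_FT<1$ (Theorem 2).
3. Just beyond this bound, there are smooth plants on which every quantized controller fails, and quadratic plants achieve the same with $\nu-1$ in place of $\nu$. The same plants tolerate a loss fraction close to one when any one of nonlinearity, quantization, and saving by the attacker is removed (Theorem 3).
4. For a quadratic plant with two inputs, even exact measurements fail just beyond the bound, although its linearization tolerates a loss fraction close to one (Theorem 4).

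The third statement is the main result. We know of no earlier example with stabilizable linearization in which the optimal DoS tolerance is discontinuous at infinite data rate. No disturbance or model uncertainty is involved.

Section II formulates the problem, and Section III proves the positive results. The plants are constructed in Section IV and analyzed in Section V. Section VI gives concrete instances, and Section VII concludes. The lemmas are proved in the appendices.

We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm, and likewise for the induced matrix norms. The standard basis vectors are $e_1,e_2,\dots$.

## II. Problem Formulation

### A. Nonlinear Networked Control System

Consider the plant
$$\dot x=f(x,u),\qquad x\in\mathbb R^n, \tag{1}$$
where $f$ is $C^1$ and $f(0,0)=0$. The state $x_k$ is sampled at $t_k=kT$, and the input equals $u_k$ on $[t_k,t_{k+1})$. Put $\theta_k=1$ if the packet at $t_k$ is lost, and $\theta_k=0$ otherwise. The sampled system is
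$$x_{k+1}=F(x_k,u_k),\qquad u_k=0\ \text{ whenever }\ \theta_k=1. \tag{2}$$
The map $F$ is $C^1$ near the origin. Its Jacobians there are denoted by $\tilde A$ and $\tilde B$. Being a matrix exponential, $\tilde A$ is nonsingular.

**Assumption 1.** The pair $(\tilde A,\tilde B)$ is stabilizable.

Let $X_s$ and $X_u$ be the spectral subspaces of $\tilde A$ for eigenvalues of modulus less than one and at least one, respectively. The *index* $\nu$ is the least positive integer with
$$X_s+\operatorname{Im}[\tilde B\ \ \tilde A\tilde B\ \cdots\ \tilde A^{\nu-1}\tilde B]=\mathbb R^n .$$
In particular, $\nu\le n$.

### B. Exact and Quantized Controllers

An *exact controller* chooses $u_k$, when $\theta_k=0$, as an arbitrary function of $x_0,\dots,x_k$ and $\theta_0,\dots,\theta_{k-1}$.

In a *quantized controller*, an encoder maps the same data to a symbol from a finite or countable alphabet, which may depend on $k$. The input is then a function of the symbols received so far and of the loss indicators. The controller has *finite rate* if it uses one finite alphabet.

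Both kinds of controller may use the full model $f$ and unlimited memory. Every quantized controller is also an exact controller.

### C. Cumulative and Uniform DoS Attacks

An attack is a sequence of closed time intervals, and a packet is lost when its sampling time lies in one of them. An interval of length zero is a *pulse*. Let $N(s,t)$ count the intervals launched in $[s,t]$, and let $D(s,t)$ be the length of the attacked part of $[s,t]$. For $\rho_F\ge0$ and $\rho_D\in[0,1)$, consider
$$N(s,t)\le\kappa_F+\rho_F(t-s),\qquad D(s,t)\le\kappa_D+\rho_D(t-s). \tag{3}$$
The attack is *cumulative* if (3) holds for $s=0$ and all $t\ge0$. This is the model of [1]. It is *uniform* if (3) holds for all $0\le s\le t$. We call $(\rho_F,\rho_D)$ the *level* and put
$$\rho^*:=\rho_D+\rho_FT,\qquad \kappa:=\kappa_F+\kappa_D/T+1 .$$

Let $\chi(j,k):=\theta_j+\dots+\theta_{k-1}$. An interval of length $L$ contains at most $L/T+1$ sampling times, so
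$$\chi(j,k)\le D(t_j,t_k)/T+N(t_j,t_k)+1. \tag{4}$$
Hence $\chi(j,k)\le\kappa+\rho^*(k-j)$. This holds for $j=0$ under cumulative attacks, and for all $j\le k$ under uniform attacks.

**Definition 1.** A class of controllers *tolerates* cumulative (or uniform) attacks of a given level if the following holds. For all $\kappa_F,\kappa_D\ge0$ and $\delta>0$, there are $E_0>0$ and a controller in the class such that
$$\sup_k\,(\|x_k\|+\|u_k\|)\le\delta,\qquad (x_k,u_k)\to0$$
for every $\|x_0\|\le E_0$ and every such attack.

By Gronwall's inequality, smallness and convergence then also hold between sampling times.

## III. Attack Levels Tolerated at a Finite Data Rate

### A. Dynamic Quantizer

We use the quantizer of [1], which builds on [9]. Encoder and decoder share a cube with center $\xi_k$ and radius $E_k$, starting from $\xi_0=0$. The cube is divided into $M^n$ equal subcubes. If $\theta_k=0$, let $q_k$ be the center of a subcube containing $x_k$. If $\theta_k=1$, let $q_k=\xi_k$. The update is
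$$\xi_{k+1}=F(q_k,u_k),\qquad E_{k+1}=\Lambda M^{\theta_k-1}E_k ,$$
where $\Lambda\ge1$ is a Lipschitz constant of $F$ in $x$ on a fixed neighborhood of the origin.

As long as the cubes and inputs stay in that neighborhood, induction shows that $x_k$ lies in the $k$th cube. Consequently,
$$\|x_k-q_k\|,\ \|q_k-\xi_k\|\le E_k\le\bar E_k:=M^{\kappa}E_0\gamma^k,\qquad \gamma:=\Lambda M^{-(1-\rho^*)}. \tag{5}$$
If $\rho^*<1$, then $\gamma$ can be made arbitrarily small by increasing $M$. The scheme of [1] is this quantizer with
$$u_k=(1-\theta_k)Kq_k. \tag{6}$$

### B. Linear Gains

Our first result transfers stability from the unquantized loop to (6), however that stability was established.

**Theorem 1.** Let $\rho^*<1$, let $\tilde A+\tilde BK$ be nonsingular, and fix either attack model. Suppose that $u_k=(1-\theta_k)Kx_k$ tolerates the level $(\rho_F,\rho_D)$, and that for each fixed attack the convergence in Definition 1 is uniform in $x_0$. Then (6) tolerates the same level for all sufficiently large $M$, with a threshold independent of $\kappa_F,\kappa_D,\delta$.

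*Proof.* The maps $F_0(x):=F(x,Kx)$ and $F_1(x):=F(x,0)$ are local diffeomorphisms at the origin. Thus there are $\delta_1>0$ and $C\ge1$ with the following property. If $\|x\|\le\delta_1$ and $\|x'-F_\theta(x)\|\le\delta_1$, then $x'$ has an $F_\theta$-preimage within distance $C\|x'-F_\theta(x)\|$ of $x$. Take $M$ such that $C\gamma\le1/2$.

Fix $\kappa_F,\kappa_D$ and a small $\delta\le\delta_1$. Let $E^*\le\delta$ be the radius that Definition 1 gives for the unquantized loop, and choose $E_0$ with $2M^\kappa E_0\le E^*$. Fix an attack and put $\Psi_k:=F_{\theta_{k-1}}\circ\dots\circ F_{\theta_0}$. We construct points $\zeta_k$ with
$$\xi_k=\Psi_k(\zeta_k),\qquad \|\zeta_k\|\le\sum_{i<k}C^i\bar E_i\le E^* .$$

Start with $\zeta_0=0$. Given $\zeta_k$, all points $\Psi_i(\zeta_k)$ have norm at most $\delta$. Since $\|q_k-\xi_k\|\le\bar E_k$ and $C^k\bar E_k\le\delta_1$, we can pull $q_k$ back $k$ times along this orbit. This gives $\zeta_{k+1}$ with
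$$\Psi_k(\zeta_{k+1})=q_k,\qquad \|\zeta_{k+1}-\zeta_k\|\le C^k\bar E_k .$$
Then $\xi_{k+1}=F_{\theta_k}(q_k)=\Psi_{k+1}(\zeta_{k+1})$.

Each pair $(q_k,u_k)$ is therefore the state and input at time $k$ of an unquantized trajectory that starts in the ball of radius $E^*$. Hence $\|q_k\|+\|u_k\|\le\delta$. For small $\delta$, this keeps (5) valid at the next step and completes the induction. Uniform convergence gives $(q_k,u_k)\to0$. Finally, $\|x_k-q_k\|\le\bar E_k\le\delta2^{-k}$, and $\delta$ was arbitrary. ∎

### C. A Bound Valid for Every Plant

**Theorem 2.** Let Assumption 1 hold. If
$$\rho_D+\nu\rho_FT<1, \tag{7}$$
then finite-rate controllers tolerate cumulative attacks of level $(\rho_F,\rho_D)$. The alphabet can be chosen independently of $\kappa_F,\kappa_D,\delta$.

*Proof.* Write $x=x^u+x^s\in X_u\oplus X_s$. We use the strong stable manifold theorem for the $C^1$ local diffeomorphism $F(\cdot,0)$ [10, Theorem III.7]. It provides a $C^1$ map $h$ from a neighborhood of $0$ in $X_s$ to $X_u$, with $h(0)=0$ and $Dh(0)=0$, whose graph is locally forward invariant.

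Put $p(x):=x^u-h(x^s)$. Comparing $(x,u)$ with $(h(x^s)+x^s,0)$ gives, near the origin,
$$\begin{aligned}\|p(F(x,u))\|&\le C(\|p(x)\|+\|u\|),\\ |F(x,u)^s|&\le\beta|x^s|+C(\|p(x)\|+\|u\|).\end{aligned} \tag{8}$$
Here $|\cdot|$ is a suitable norm on $X_s$, $\beta<1$, and $C\ge1$ depends only on the sampled plant. We enlarge $C$ as needed.

Let $F^{(\nu)}(x,\mathbf u)$ be the state reached from $x$ by a sequence $\mathbf u$ of $\nu$ inputs. By the definition of $\nu$, the derivative of $p\circ F^{(\nu)}$ in $\mathbf u$ at the origin is onto $X_u$. Restrict $\mathbf u$ to a complement of its kernel. The implicit function theorem gives a $C^1$ map $\pi$ with $p(F^{(\nu)}(x,\pi(x)))=0$. By local uniqueness, $\pi$ vanishes on the graph of $h$. Hence
$$\|\pi(q)\|\le C(\|p(x)\|+\|x-q\|),\qquad \|p(F^{(\nu)}(x,\pi(q)))\|\le C\|x-q\|. \tag{9}$$

The controller runs the quantizer of Section III-A with $\gamma<1$. At a successful time $i$ with no plan in progress, it starts the *plan* $\pi(q_i)$ and applies its $\nu$ inputs in order. A loss cancels the plan.

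Fix $k$, and suppose that (5), (8), and (9) apply up to time $k$. Let $j$ be the starting time of the last plan whose inputs were all applied before time $k$, and let $j'=j+\nu$. If there is no such plan, put $j=j'=0$. In both cases $\|p(x_{j'})\|\le C\bar E_j$.

For $j'\le i\le k$, let $b_i:=\max\{\bar E_j,\|p(x_{j'})\|,\dots,\|p(x_i)\|\}$. The input $u_i$ is zero or belongs to a plan started in $[j',i]$. Thus $\|u_i\|\le2Cb_i$ and, for $i<k$, $b_{i+1}\le C_1b_i$ with $C_1:=C(1+2C)$. It follows that
$$\|p(x_k)\|+\|u_k\|\le C_1^{k+1}\bar E_j. \tag{10}$$

Next we bound $j$ from below. Among the samples $j',\dots,k-1$, each maximal run of successes starts a plan, so it has length at most $\nu-1$. Any two runs are separated by the launch of an attack. With $\alpha:=1-\rho_D-\nu\rho_FT>0$, (3) and (4) give
$$k-j'\le\chi(0,k)+(\nu-1)\big(N(0,t_k)+1\big)\le\nu\kappa+(1-\alpha)k .$$
Therefore $j\ge\alpha k-\nu(\kappa+1)$.

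Choose $M$ with $C_1\gamma^\alpha\le1/2$. Then (10) yields $\|p(x_k)\|+\|u_k\|\le cE_02^{-k}$, where $c$ does not depend on $k$, $E_0$, or the attack. By (8), $|x_k^s|$ is also bounded by $E_0$ times a fixed exponentially decaying sequence. For small $E_0$, the local estimates therefore remain applicable at time $k+1$. Induction completes the proof. ∎

**Remark 1.** For linear systems, the counting of consecutive successes appears in [11], and deadbeat design based on the controllability index is combined with quantization and DoS in [12]. Theorem 2 adapts these ideas to nonlinear plants with unbounded outages. It serves here as the benchmark for the examples below.

## IV. Construction of the Plants

In the constructions and proofs below we take $T=1$. Replacing $f$ by $f/T$ gives any other period. Fix an integer $\ell\ge2$ and a number $\epsilon\in(0,1)$. The constants $a>1$, $\mu>0$, and the irrational number $\tau\in(0,1)$ are chosen in Section IV-C.

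### A. A Detuned Cyclic Shift

Let $r\ge1$ be an integer and put $d=r\ell$. Define the orthogonal matrix $S$ by $Se_i=e_{i+1}$ for $i<d$ and $Se_d=(-1)^{d-1}e_1$. Its eigenvalues are $\mathrm e^{\mathrm i\varphi_j}$, where
$$\varphi_j=\pi(2j-d-1)/d\in(-\pi,\pi),\qquad j=1,\dots,d.$$
Its principal logarithm $\Omega$ is real and skew-symmetric. Put $Q:=\mathrm e^{\tau\Omega}$. We use the following fact:
$$\mathrm e^{s_1\Omega}e_1,\dots,\mathrm e^{s_d\Omega}e_1\ \text{ are independent if the real numbers } s_i \text{ are distinct modulo } d. \tag{11}$$
Indeed, $e_1$ is cyclic for $S$, so none of its coordinates in an eigenbasis vanishes. In that basis, up to nonzero row and column factors, these vectors form a Vandermonde matrix with the distinct nodes $\mathrm e^{2\pi\mathrm is_i/d}$.

Let $\Pi$ be the projection that sets the $r$ coordinates $1,1+\ell,\dots,1+(r-1)\ell$ to zero. Let $R$ be the planar rotation by one radian.

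### B. Plant Dynamics

The state is $x=(y,z,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^d$. The input is $u=(u^z,v)$ with $v=(u^w,\sigma,\omega)$, where $u^z,\sigma\in\mathbb R$ and $\omega\in\mathbb R^d$. The dynamics are
$$\begin{aligned}\dot y&=-\mu y,\\ \dot z&=Zz+\Gamma_Z^{-1}\begin{bmatrix}u^z\\ \|v\|_2^2\end{bmatrix},\qquad Z=\begin{bmatrix}\ln a&-1\\1&\ln a\end{bmatrix},\\ \dot w&=\tau\Omega w+\Gamma_0^{-1}Gu^w+g(y,\sigma,\omega).\end{aligned} \tag{12}$$
Here
$$\Gamma_Z=\int_0^1\mathrm e^{Zs}\,\mathrm ds,\qquad \Gamma_c=\int_0^1\mathrm e^{\tau\Omega(1-s)}\mathrm e^{-cs}\,\mathrm ds\quad(c=0,\mu).$$
These matrices are nonsingular, because no eigenvalue of $Z$ or $\tau\Omega+cI$ is a nonzero integer multiple of $2\pi\mathrm i$. We consider three plants.

- **Plant $\Sigma_1$ (quadratic).** Take any $r\ge2$, $G=[e_1\ e_{1+\ell}\ \cdots\ e_{1+(r-2)\ell}]$, $e_*=e_{1+(r-1)\ell}$, and
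$$g=\sigma\,(y\,\Gamma_\mu^{-1}e_*+\Gamma_0^{-1}\omega).$$
- **Plant $\Sigma_2$ ($C^\infty$).** Take $r=1$, $G=e_1$, and $g=\psi(\sigma^2-y^2)\Gamma_0^{-1}\omega$. Here $\psi(s)=\mathrm e^{-1/s}$ for $s>0$, and $\psi(s)=0$ otherwise.
- **Plant $\Sigma_3$ (quadratic, two inputs).** Take $r=1$, $G=e_1$, and $g=0$, and delete $y,\sigma,\omega$.

Integration over one period gives exactly
$$y_{k+1}=\mathrm e^{-\mu}y_k,\qquad z_{k+1}=aRz_k+\begin{bmatrix}u_k^z\\ \|v_k\|_2^2\end{bmatrix},\qquad w_{k+1}=Qw_k+\Delta(y_k,v_k), \tag{13}$$
where
$$\Delta=\begin{cases}Gu^w+\sigma(ye_*+\omega)&\text{for }\Sigma_1,\\ Gu^w+H(y,\sigma)\omega&\text{for }\Sigma_2,\\ Gu^w&\text{for }\Sigma_3,\end{cases}$$
and
$$H(y,\sigma)=\int_0^1\mathrm e^{\tau\Omega(1-s)}\psi(\sigma^2-\mathrm e^{-2\mu s}y^2)\,\mathrm ds\;\Gamma_0^{-1}.$$

The plants $\Sigma_1$ and $\Sigma_2$ have three properties.

**(P1)** There is $C$ with $\|\Delta\|\le C\|v\|$ whenever $|y|,\|v\|\le1$. If $\sigma=0$ and $\omega=0$, then $\Delta=Gu^w$.

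**(P2)** For each $\eta>0$, there is $c>0$ such that $\|v\|\le c|y|$ implies $\|\Pi\Delta\|\le\eta\|\Delta\|$.

**(P3)** Fix $\sigma\ne0$ and $u^w=0$. For small $(y,w)$, the equation $\Delta=-Qw$ has a solution $\omega$ that tends to zero as $(y,w)\to0$.

Property (P1) is immediate. For (P2) and $\Sigma_1$, the relations $\Pi G=0$, $\Pi e_*=0$, and $e_*^{\mathsf T}G=0$ give
$$\|\Pi\Delta\|\le c|\sigma y|,\qquad \|\Delta\|\ge|e_*^{\mathsf T}\Delta|\ge(1-c)|\sigma y|.$$
So $c=\eta/(1+\eta)$ works. For $\Sigma_2$, we have $H=0$, and hence $\Pi\Delta=0$, whenever $|\sigma|\le\mathrm e^{-\mu}|y|$.

For (P3), take $\omega=-ye_*-Qw/\sigma$ in $\Sigma_1$. In $\Sigma_2$, the matrix $H$ is continuous and $H(0,\sigma)=\psi(\sigma^2)I$, so we take $\omega=-H^{-1}Qw$.

For $\Sigma_3$, we always have $\|\Delta\|=\|v\|$ and $\Pi\Delta=0$.

The sampled linearization consists of the stable mode $y$, when present, and the decoupled pairs $(aR,e_1)$ and $(Q,G)$. The first pair has controllability index two. The columns of $Q^kG$ are vectors $\mathrm e^{(\tau k+i\ell)\Omega}e_1$ with $0\le i<r$. Since $\tau$ is irrational, different pairs $(k,i)$ give exponents that are distinct modulo $d$. By (11), the second pair has index $\lceil d/\operatorname{rank}G\rceil$. Thus Assumption 1 holds, with
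$$\nu=\left\lceil\frac{r\ell}{r-1}\right\rceil\ \text{ for }\Sigma_1,\qquad \nu=\ell\ \text{ for }\Sigma_2\text{ and }\Sigma_3. \tag{14}$$
In particular, $\Sigma_1$ with $r=\ell+1$ has $\nu=\ell+1$.

**Remark 2.** As required in [1], the linearizations are unstable and the sampling is nonpathological. That paper also asks for a local Lipschitz constant in $x$ that is uniform over all inputs, including unbounded ones. This holds for $\Sigma_3$. It holds for $\Sigma_1$ if $\sigma$ is replaced by $\sin\sigma$ in $g$, and for $\Sigma_2$ if $\omega$ is replaced by its componentwise sine in $g$. These changes preserve (P1), (P2), and (P3) for small $\sigma$, which is all that we use.

### C. Two Estimates and the Choice of Constants

The first lemma gives some exponential decay under any loss fraction below one.

**Lemma 1.** Let $U$ be an orthogonal $p\times p$ matrix such that any $p$ of the vectors $U^ke_1$, $k\in\mathbb Z$, are independent. Put $U_0=(I-\frac12e_1e_1^{\mathsf T})U$ and $U_1=U$. For each $\rho\in[0,1)$, there are $C\ge1$ and $\lambda\in(0,1)$ such that
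$$\|U_{\theta_{k-1}}\cdots U_{\theta_j}\|_2\le C^{b+1}\lambda^{k-j}$$
whenever $b\ge0$ and $\chi(j,k)\le b+\rho(k-j)$.

*Proof.* See Appendix A. ∎

The lemma applies to $R$ because $\pi$ is irrational, and to $Q$ by (11). The second lemma shows that one well-placed loss in $\ell$ steps can make the decay very slow, however large the inputs are.

**Lemma 2.** Let $0<\eta<1/(8\ell)$, $\|Q-S\|\le\eta$, and $0\le h\le\ell$. Suppose that
$$w_{i+1}=Qw_i+\Delta_i,\qquad \|\Pi\Delta_i\|\le\eta\|\Delta_i\|\qquad(0\le i<h).$$
Let $c$ be the index of an entry of $w_0$ of largest modulus. Let $i^*\in\{0,\dots,\ell-1\}$ be determined by $\ell\mid c+i^*$. If $i^*\ge h$ or $\Delta_{i^*}=0$, then
$$\|w_h\|\ge(1-8\ell\eta)\|w_0\|.$$

*Proof.* See Appendix B. ∎

We now fix the constants, in the following order.

1. Take $\lambda_R$ from Lemma 1 for $U=R$ and $\rho=1-\epsilon$. Choose $a\in(1,2]$ with $a\lambda_R<1$.
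2. Put $m=\lceil3/\epsilon\rceil$ and $P=m\ell$.
3. Define $\mu>0$ and $\eta\in(0,1/(8\ell))$ by
$$\mathrm e^{-\mu P}=(1-8\ell\eta)^m=a^{-1/4}. \tag{15}$$
4. Choose an irrational $\tau<1$ so close to one that $\|Q-S\|\le\eta$.

## V. Main Results

### A. An Attack That Forces Exact Cancellation

The attacker spends most of its allowance on slowing the decay of $w$, and saves the rest. Its growing reserve threatens a long outage, so the controller must keep the unstable state $z$ exponentially small. The input $u^z$ cannot cancel the term $\|v\|_2^2$ in (13). Hence $v$ must decay faster than $y$ and $w$. By (P2), the nonlinear actuation then becomes useless, and the remaining inputs are too small to bring $w$ to zero.

To make this precise, suppose that
$$\rho_D+\ell\rho_FT\ge1+\epsilon. \tag{16}$$
The attack proceeds in *rounds*, the first of which starts at time zero. A round starting at $k_0$ is divided into *periods*
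$$I_j=\{k_0+jP,\dots,k_0+(j+1)P-1\},\qquad j=0,1,\dots$$
Each period consists of $m$ *frames* of $\ell$ samples. There are three rules.

- **Blackout.** If $\lfloor\rho_D(j+1)\rfloor>\lfloor\rho_Dj\rfloor$, one attack interval runs from the first to the last sample of $I_j$.
- **Guard.** In every other period, the attacker reads $w$ at the start of each frame. It places one pulse in that frame, at the position $i^*$ of Lemma 2.
- **Burst.** At each $k\in I_j$ with $j>P$, the attacker first tests whether $a^j\|z_k\|_2\ge1$. If so, it cancels the rest of the schedule and ends any running blackout. It then places pulses at $k,\dots,k+j-1$ and starts a new round at $k+j$.

For a given controller and initial state, these causal rules determine a single attack signal.

**Lemma 3.** Suppose that (16) holds, and apply any exact controller to $\Sigma_1$, $\Sigma_2$, or $\Sigma_3$. The attack above is cumulative of level $(\rho_F,\rho_D)$, with $\kappa_F=2m+1$ and $\kappa_D=PT$. Suppose further that $w_k\ne0$ for all $k$ and, for $\Sigma_1$ and $\Sigma_2$, that $y_0\ne0$. Then $x_k$ does not converge to zero.

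*Proof.* See Appendix C. ∎

### B. Failure at Every Data Rate

**Theorem 3.** Let $\ell\ge2$ and $\epsilon\in(0,1)$, and consider $\Sigma_1$ or $\Sigma_2$. There are a gain $K$ and a finite $M$ such that the following statements hold at every level with $\rho_D+\rho_FT\le1-\epsilon$.

(a) For the linearized plant, the scheme (6) tolerates cumulative attacks.

(b) For the nonlinear plant, the scheme (6) tolerates uniform attacks.

(c) For the nonlinear plant, exact controllers tolerate cumulative attacks.

In contrast, the following holds at every level with $\rho_D+\ell\rho_FT\ge1+\epsilon$.

(d) For the nonlinear plant, every quantized controller, and almost every $x_0\in\mathbb R^n$, there is a cumulative attack with $\kappa_F=2m+1$ and $\kappa_D=PT$ under which $x_k\not\to0$.

*Proof.* Define $u=Kx$ by
$$u^z=-\tfrac a2\,e_1^{\mathsf T}Rz,\qquad u^w=-\tfrac12(e_1^{\mathsf T}Qw)\,[1\ 0\ \cdots\ 0]^{\mathsf T},\qquad \sigma=0,\qquad\omega=0 .$$
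In the notation of Lemma 1, the linearized closed loop has the matrices $\operatorname{diag}(\mathrm e^{-\mu},aR_{\theta_k},Q_{\theta_k})$, which are nonsingular. Let $\Phi(k,j)$ be its transition matrix. By Lemma 1 and $a\lambda_R<1$, there are $C\ge1$ and $\lambda\in(0,1)$ such that
$$\|\Phi(k,j)\|\le C^{b+1}\lambda^{k-j}\quad\text{if } b\ge0 \text{ and }\chi(j,k)\le b+(1-\epsilon)(k-j). \tag{17}$$

(a) Apply (17) with $j=0$ and $b=\kappa$. The unquantized linear loop converges exponentially, so Theorem 1 applies.

(b) For uniform attacks, (17) gives $\|\Phi(k,j)\|\le c\lambda^{k-j}$ for all $j\le k$, with $c=C^{\kappa+1}$. By (13) and (P1), each step of the unquantized nonlinear loop differs from the linear step by at most $C'\|x_k\|^2$, for a constant $C'$. If $\|x_j\|\le2c\lambda^j\|x_0\|$ for all $j<k$, variation of constants gives
$$\|x_k\|\le c\lambda^k\|x_0\|\left(1+\frac{4C'c^2\|x_0\|}{\lambda(1-\lambda)}\right).$$
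For small $x_0$, the last factor is at most two, so the bound holds for all $k$ by induction. Theorem 1 applies again. Since $\gamma\le\Lambda M^{-\epsilon}$, one value of $M$ serves all the levels in (a) and (b).

(c) The first successful time $k_1$ satisfies $k_1\le\kappa+(1-\epsilon)k_1$, so $k_1\le\kappa/\epsilon$. At that time, apply $u^z=0$, $u^w=0$, a fixed small $\sigma\ne0$, and the input $\omega$ from (P3). Then $w_{k_1+1}=0$.

Afterwards, use $u_k=(1-\theta_k)Kx_k$. This gives $v_k=0$ and $w_k=0$ for all $k>k_1$, and hence $x_k=\Phi(k,k_1+1)x_{k_1+1}$. Estimate (17) applies with $b=\kappa+\kappa/\epsilon+1$. By choosing first $\sigma$ and then $E_0$ small, we make the states up to time $k_1+1$ and the input $u_{k_1}$ as small as desired, uniformly over the attacks. This proves (c).

(d) Fix a quantized controller and a time $k$. As the initial state and the attack vary, the sequence $(u_0,\dots,u_{k-1})$ takes only countably many values. For each of these values, (13) gives
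$$w_k=Q^kw_0+\sum_{i<k}Q^{k-1-i}\Delta(\mathrm e^{-\mu i}y_0,v_i).$$
The equation $w_k=0$ thus determines $w_0$ as a continuous function of $y_0$. It defines a set of measure zero in $\mathbb R^n$.

Take the union of these sets over all $k$ and all possible input sequences, and add the hyperplane $y_0=0$. The result still has measure zero. For $x_0$ outside it, $y_0\ne0$, and $w_k\neq0$ for all $k$ under every attack. Lemma 3 proves (d). ∎

**Remark 3.** Take any $\nu\ge2$ and any level with
$$\rho_D+\rho_FT<1<\rho_D+\nu\rho_FT .$$
For $\ell=\nu$ and small $\epsilon$, the plant $\Sigma_2$ has index $\nu$ and satisfies (a)–(d) at this level. Hence (7) is, apart from its boundary, the best condition that can be stated in terms of the index. This remains so even if one assumes that the level is tolerated both by the linearization and by exact controllers. For quadratic plants, (14) gives the same conclusion with $\nu-1$ in place of $\nu$ in the display, for $\nu\ge3$.

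**Remark 4.** Part (d) does not conflict with [7] or [8], where attacks are uniform and the actuator works during outages. It is also consistent with Theorem 1, because the controller in (c) collapses a neighborhood onto the subspace $w=0$ and so is not invertible. Lemma 3 shows that this exact cancellation is unavoidable when (16) holds and $y_0\ne0$.

### C. Failure of Linearization for All Controllers

When the nonlinear actuation is removed, exact measurements no longer help.

**Theorem 4.** Let $\ell\ge2$ and $\epsilon\in(0,1)$. The plant $\Sigma_3$ has two inputs, dimension $\ell+2$, and a controllable linearization of index $\nu=\ell$. Parts (a) and (b) of Theorem 3 hold for it whenever $\rho_D+\rho_FT\le1-\epsilon$. If $\rho_D+\nu\rho_FT\ge1+\epsilon$, then for every exact controller and every $x_0$ with $w_0\ne0$, there is a cumulative attack with $\kappa_F=2m+1$ and $\kappa_D=PT$ under which $x_k\not\to0$.

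*Proof.* The proofs of (a) and (b) apply with $y,\sigma,\omega$ omitted. For the last claim, use the attack of Section V-A. Since $\Pi\Delta=0$ at every step, Lemma 2 applies to every initial part of every frame, including a frame interrupted by a burst. During a burst, $w$ is only multiplied by $Q$. Thus $w_0\ne0$ implies $w_k\ne0$ for all $k$, and Lemma 3 applies. ∎

**Remark 5.** Several ingredients have precedents. That higher-order terms can destabilize a nonuniformly stable time-varying linear system is the Perron effect [13]. That effect concerns a given closed loop, whereas Theorems 3 and 4 quantify over controllers. Saving resources for a long outage is used in [4] against linear systems with disturbances. The vulnerability of cyclic dynamics to patterned losses is known from [14] and [15]. In our construction the disturbance is generated by the controller's own input. Detuning the cycle removes the linear obstruction while keeping the achievable decay slow.

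## VI. Example

Consider pulse attacks with $\rho_D=0$, so that $\rho_FT$ is the fraction of packets that may be jammed. Given $\epsilon\in(0,1/2)$, take $\Sigma_1$ with $r=2$ and $\ell=\lceil1/\epsilon\rceil+1$. This quadratic plant has dimension
$$n=2\lceil1/\epsilon\rceil+5,$$
and (16) holds at $\rho_FT=\epsilon$. For $\epsilon=0.01$, we have $n=205$, and Theorem 3 gives the following.

| Plant | Measurements | Attacks | Result |
|---|---|---|---|
| Linearized | Finite rate | Cumulative | Tolerates 99% |
| Quadratic | Finite rate | Uniform | Tolerates 99% |
| Quadratic | Exact | Cumulative | Tolerates 99% |
| Quadratic | Any quantization | Cumulative | Fails at 1% |

The order of the dimension is optimal. By Theorem 2 and $\nu\le n$, any $C^1$ plant that satisfies Assumption 1 and on which quantized controllers fail at $\rho_D=0$, $\rho_FT=\epsilon$ must have $n\ge1/\epsilon$.

A gap already appears in low dimension. With $r=\ell=2$ and $\epsilon=1/5$, the plant has seven states. Exact controllers tolerate 80% jamming, whereas all quantized controllers fail at 60%.

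These plants are designed to be extremal, and the attack may need a long time to act. They limit what a general theorem can assert, and we do not claim that their behavior is typical.

## VII. Conclusion

We have examined how far the quantized stabilization result of [1] can be extended under cumulative DoS attacks with zero input during outages. For plants with stabilizable sampled linearization, a finite rate always suffices when $\rho_D+\nu\rho_FT<1$. For $\nu\ge2$, quantization of any resolution can destroy stabilizability just beyond this line, even when the linearization and exact feedback both tolerate nearly total jamming. It remains open whether polynomial plants can show this gap arbitrarily close to the line, and whether the gap can occur with a single input or a hold-input actuator.

## Appendix A: Proof of Lemma 1

Both $U_0$ and $U_1$ have Euclidean norm at most one. Moreover, $\|U_0x\|_2=\|x\|_2$ only if $e_1^{\mathsf T}Ux=0$, and in that case $U_0x=Ux$.

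Fix an integer $L\ge2p/(1-\rho)$. Call a window of $L$ samples *good* if it contains at least $p$ successes. Suppose that the product over a good window preserves the norm of $x$. Then every factor preserves the norm, so $x$ is orthogonal to $U^{-i}e_1$ for $p$ distinct integers $i$. Hence $x=0$. There are finitely many loss patterns in a window, so all products over good windows have norm at most some $\beta\in(0,1)$.

Split the samples $j,\dots,k-1$ into $\lfloor(k-j)/L\rfloor$ windows and a remainder. A window that is not good contains more than $L-p\ge L(1+\rho)/2$ losses. The number of good windows is therefore at least
$$\frac{k-j}{L}-1-\frac{2(b+\rho(k-j))}{L(1+\rho)}\ \ge\ \frac{(1-\rho)(k-j)}{(1+\rho)L}-1-2b .$$
The claim follows with $C=\beta^{-2}$ and $\lambda=\beta^{(1-\rho)/((1+\rho)L)}$. ∎

## Appendix B: Proof of Lemma 2

We may assume that $\|w_h\|<\|w_0\|$. Put $W=\max_{0\le i\le h}\|w_i\|$. Since $\|Q\|\le2$, we have $\|\Delta_i\|\le3W$. Thus
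$$w_{i+1}=Sw_i+(I-\Pi)\Delta_i+\varepsilon_i,\qquad \varepsilon_i:=(Q-S)w_i+\Pi\Delta_i,\qquad\|\varepsilon_i\|\le4\eta W .$$

Let $\hat w_i=S^{-i}w_i$, which has the same norm as $w_i$. Then
$$\hat w_{i+1}-\hat w_i=S^{-(i+1)}(I-\Pi)\Delta_i+S^{-(i+1)}\varepsilon_i .$$
The vector $(I-\Pi)\Delta_i$ is supported on the indices congruent to $1$ modulo $\ell$. Hence coordinate $c'$ of the first term vanishes unless $\ell\mid c'+i$. Since $h\le\ell$, each coordinate of $\hat w$ changes by at most $4\eta W$ per step, except in at most one step.

For any coordinate and any time $i$, that exceptional step is absent either between times $0$ and $i$ or between times $i$ and $h$. Comparison with the corresponding endpoint gives
$$W\le\max\{\|w_0\|,\|w_h\|\}+4\ell\eta W\le\|w_0\|+W/2 .$$
So $W\le2\|w_0\|$. By hypothesis, coordinate $c$ has no exceptional step. Therefore
$$\|w_h\|\ge\|w_0\|-4\ell\eta W\ge(1-8\ell\eta)\|w_0\|. \qquad ∎$$

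## Appendix C: Proof of Lemma 3

*Admissibility.* By (16) and $m\epsilon\ge3$,
$$\rho_FP\ge m(1-\rho_D)+3 .$$
The periods $I_0,\dots,I_j$ of a round contain $B=\lfloor\rho_D(j+1)\rfloor$ scheduled blackouts. Their total duration is at most $\rho_D(j+1)P$. The number of launches scheduled in these periods is
$$B+m(j+1-B)\le(j+1)\big(1+m(1-\rho_D)\big)+m\le\rho_FjP-2j+2m+1 .$$
A burst triggered in $I_j$ adds $j$ launches and no duration.

At any time $t$ in period $j$, or in a burst triggered there, we have $t-k_0\ge jP$. Up to that time, the current round has therefore used at most $2m+1+\rho_F(t-k_0)$ launches and at most $P+\rho_D(t-k_0)$ duration.

Now consider a completed round whose burst was triggered in $I_j$. Then $j\ge P+1\ge2m+1$, and the round has length at least $jP+j\ge(j+1)P$. It uses at most $\rho_FjP$ launches and at most $\rho_D(j+1)P$ duration. Thus it stays within the allowance that accrues during the round itself. Summing over the completed rounds and the current round proves (3) for $s=0$.

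*Nonconvergence.* A burst triggered at $k\in I_j$ ends with $\|z_{k+j}\|_2=a^j\|z_k\|_2\ge1$. If there are infinitely many bursts, then $x_k\not\to0$.

Otherwise, some round, starting at $k_0$, never ends. For $j>P$ and $k\in I_j$, the burst test fails at both $k$ and $k+1$. Hence $\|z_k\|_2$ and $\|z_{k+1}\|_2$ are less than $a^{-j}$. The second component of the $z$-equation in (13) gives
$$\|v_k\|_2^2\le\|z_{k+1}\|_2+a\|z_k\|_2\le3a^{-j}. \tag{18}$$

For $\Sigma_1$ and $\Sigma_2$, (15) gives $|y_k|\ge|y_{k_0}|a^{-(j+1)/4}$ with $y_{k_0}\ne0$. Thus $\|v_k\|/|y_k|\to0$, while $y_k\to0$ and $v_k\to0$. Write $\Delta_k=\Delta(y_k,v_k)$. By (P1) and (P2), there are $j_1>P$ and $C$ such that
$$\|\Delta_k\|\le Ca^{-j/2},\qquad\|\Pi\Delta_k\|\le\eta\|\Delta_k\|\qquad(k\in I_j,\ j\ge j_1). \tag{19}$$
For $\Sigma_3$, (19) follows directly from (18).

From period $j_1$ on, Lemma 2 applies to every frame, since the sample at position $i^*$ is blocked by a guard pulse or a blackout. By (15),
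$$\|w_{k_0+jP}\|\ge a^{-(j-j_1)/4}\,\|w_{k_0+j_1P}\|\qquad(j\ge j_1). \tag{20}$$

Suppose that $w_k\to0$. Since $Q$ is orthogonal, $\|w_k\|_2\le\|w_{k+1}\|_2+\|\Delta_k\|_2$. Iterating this inequality and using (19), we obtain
$$\|w_{k_0+jP}\|_2\le\sum_{k\ge k_0+jP}\|\Delta_k\|_2=O(a^{-j/2}).$$
Together with (20), this forces $w_{k_0+j_1P}=0$, contrary to the hypothesis. Hence $x_k\not\to0$. ∎
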